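# A Root Law for the Gain of General Inputs over Periodic Inputs in Decision-Based Identification of Fixed-Pole Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decision-based identification assigns each system the least data that make a decision reliable. The existing theory reaches dynamic systems through periodic inputs and leaves general inputs open. This paper determines what general inputs can gain for stable systems with known poles, bounded inputs, and white Gaussian noise. Suppose that $N$ outputs are received in a fixed number $L$ of time slots. Up to factors polynomial in $N$ and the inverse stability margin, the least worst-direction variance per unit noise variance is $\lambda^2$ for inputs of period at most $N$, and $\lambda^{2/(L+1)}$ for general inputs. Here $\lambda$ measures how flat an FIR equalizer can make the denominator, and it can be exponential in the order. The lower bound holds for all slot lengths and positions, and has a counterpart for randomized and feedback designs. It is attained when the slots are balanced and freely placed and the input may act outside them. For Laguerre models, the exponent of $\lambda$ is found in closed form and gives the asymptotic minimum data size for both input classes.**

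***Index Terms*—Complexity, decision, input design, lower bounds, resource allocation, system identification.**

## I. Introduction

When many systems report over one channel, each receives a few time slots per updating interval and must be identified from the outputs in those slots. Guo, Mu, Wang, Yin, and Xu [1] asked for the least data size that makes the resulting decision reliable. For a gain system with noise variance $\sigma^2$, decision margin $\Delta$, and error bound $\alpha\in(0,1/2)$, their answer is

$$N_0=x_0^2\sigma^2/\Delta^2,\qquad Q(x_0)=\alpha, \tag{1}$$

where $Q$ is the Gaussian tail function. They also gave algorithms that learn this number online. To pass to FIR and ARMAX models, they apply a periodic input and observe whole periods, which produces a collection of gain systems [1], [2]. They left general inputs as an open problem.

The choice of input can matter greatly, because a system with poles responds for much longer than its order. To illustrate, take a Laguerre model of order 12 with pole 0.8, and allow 12 observations and inputs bounded by one. Every input of period at most 12 amplifies the noise variance by more than $4\times10^{15}$ in some parameter direction. A suitable nonperiodic input brings this below $3\times10^{11}$ with one slot, and below $6\times10^{5}$ with three slots (Example 1).

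Experiment length has been studied from several directions. Worst-case time complexity is treated in [3], and its order of growth for rational models under bounded noise in [4]. The shortest noise-free experiment is found in [5]. For fixed-pole models, asymptotic variance expressions are developed in [6], [7]. Locating unknown poles can take exponentially many samples [8]; here the poles are known and the basis is orthonormal, so that source of difficulty is absent. For long records, periodic inputs give asymptotically optimal active learning algorithms [9]. These works do not compare the best periodic input with the best general input on a short noisy record.

This paper makes that comparison for every stable set of known poles. Let $v$ be the worst-direction variance per unit noise variance, and let $\lambda_N$ be the equalization ratio defined in (5). For a fixed number $L$ of balanced and freely placed slots, we prove that, up to polynomial factors,

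$$\inf_{\text{period}\le N}v=\lambda_N^{2},\qquad \inf_{\text{all inputs}}v=\lambda_N^{2/(L+1)}. \tag{2}$$

Thus general inputs replace the cost of periodic probing by its $(L+1)$th root, and no input does better. To our knowledge this is new even for one slot. We also find when the gain reduces the data size. At subexponential signal-to-noise ratios, a periodic input with the right period is asymptotically optimal. At exponential ratios, the saving for Laguerre models can be an arbitrarily large factor.

Several tools are borrowed. The lower bound uses a determinant modeled on Mahler's identities in Hermite–Padé approximation [10]. For one slot, the regression map is an asymmetric truncated Toeplitz operator, and such operators are known to be related to $2\times2$ matrix symbols [11]. The evaluation of $\lambda_N$ uses standard methods of weighted potential theory [12]. The group-delay threshold that appears there is a density condition of the usual Nyquist type, and the instability below it resembles that of equispaced polynomial approximation [13].

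Section II states the problem. Section III treats periodic inputs, and Section IV treats general inputs. Section V derives the minimum resource and gives examples. Section VI concludes. Technical proofs are in the Appendix.

## II. Problem Formulation

Let $z$ denote the unit delay and $\mathbb T$ the unit circle with normalized arc length. For $f=\sum_{j\ge0}f_jz^j$, write $\|f\|^2=\sum|f_j|^2$, $\|f\|_1=\sum|f_j|$, and $\|f\|_\infty=\max_{\mathbb T}|f|$. The inner product $\langle\cdot,\cdot\rangle$ is that of $L^2(\mathbb T)$.

The poles $a_1,\dots,a_n$ are known, satisfy $|a_j|\le r<1$, and form a list closed under conjugation. Put

$$A(z)=\prod_{j=1}^n(1-a_jz),\qquad V=\{p/A:\deg p<n\},\qquad \kappa=\frac{1+r}{1-r}.$$

Let $\psi_1,\dots,\psi_n$ be an orthonormal basis of $V$ with real coefficients. The system is

$$y_t=\sum_{i=1}^n\theta_i(\psi_iu)_t+d_t, \tag{3}$$

where $\theta\in\mathbb R^n$ is unknown and the $d_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. The FIR model of [1] is the case $A=1$. The Laguerre model is the case $A=(1-rz)^n$ with $r>0$.

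A *design* consists of a real input with $|u_t|\le1$ for all $t\in\mathbb Z$, and $L$ disjoint *slots*. Slot $l$ is a run of $N_l\ge1$ consecutive instants. Outputs are observed only in the slots, but the input may act at any time. The resource is $N=\sum_lN_l$. Let $\Phi f$ be the vector of the $N$ values $(fu)_t$ in the slots, and define

$$v=\sup_{0\ne f\in V}\frac{\|f\|^2}{\|\Phi f\|^2}. \tag{4}$$

In the basis $\psi_i$, the map $\Phi$ is the regression matrix, and $\sigma^2v$ is the largest eigenvalue of the least-squares covariance. Since $v=\infty$ for $N<n$, we assume $N\ge n$.

The reliability requirement of [1] is that $\Pr\{\hat\theta\in S\}\ge1-\alpha$ whenever $\theta\in M$. We impose it on all pairs $M=\{h'\theta\le C-\Delta\}$ and $S=\{h'\theta\le C\}$ with $\|h\|=1$. That is, an estimator is *reliable* if

$$\Pr\nolimits_\theta\{h'(\hat\theta-\theta)>\Delta\}\le\alpha\quad\text{for all }\theta\text{ and all unit vectors }h.$$

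*Lemma 1:* A design admits a reliable estimator if and only if $N_0v\le1$.

*Proof:* If $N_0v\le1$, least squares is reliable. Conversely, take a unit vector $h$ with $\|\Phi h\|^2=1/v$, and let $\Delta'>\Delta$. The sign of $h'\hat\theta$ tests $\theta=\Delta'h$ against $\theta=-\Delta'h$ with both errors at most $\alpha$. The Neyman–Pearson lemma gives $Q(\Delta'/(\sigma\sqrt v))\le\alpha$. Let $\Delta'\downarrow\Delta$. ■

If a design is repeated with independent noise, as in [1, Sec. IV], then $\lceil N_0v\rceil$ repetitions are needed. For the coordinatewise decisions used there, $v$ is replaced by the largest diagonal entry of $(\Phi'\Phi)^{-1}$. That entry lies in $[v/n,v]$, so Theorems 1–3 apply to it as well.

For a function $F$ on $\mathbb T$, let $\Omega(F)=\max|F|/\min|F|$. The *equalization ratio* is

$$\lambda_N=\min\{\Omega(Aq):\ q\ne0,\ \deg q\le N-n\}. \tag{5}$$

The minimum exists by compactness. The minimizer can be taken real and without zeros in $|z|\le1$: replace $q$ by the Fejér–Riesz factor of $|q(z)|^2+|q(\bar z)|^2$. We always make this choice.

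Throughout, $c$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ if $X\le(2\kappa N)^cY$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Comparing factors gives

$$|A(z')/A(z)|\le e\qquad\text{if } |z|,|z'|\le1\text{ and }|z-z'|\le1/(\kappa N). \tag{6}$$

For any list of poles in the open unit disk, the Takenaka–Malmquist functions

$$\varphi_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-a_kz}\prod_{j<k}\frac{z-\bar a_j}{1-a_jz},\qquad 1\le k\le n, \tag{7}$$

form an orthonormal basis of the corresponding space $V$ [6]. Define the all-pass filter $B$, its group delay $\gamma$, and the peak delay $\tau$ by

$$B=\prod_{j=1}^n\frac{z-\bar a_j}{1-a_jz},\qquad \gamma(w)=\sum_{j=1}^n\frac{1-|a_j|^2}{|1-a_jw|^2},\qquad \tau=\max_{\mathbb T}\gamma .$$

Then $n\le\tau\le\kappa n$. The next lemma is proved in the Appendix.

*Lemma 2:* Let $0<\delta\le(1-r)/2$ and $\delta'=\delta(1+\delta/2)(1-\frac{\delta}{1-r})^{-2}$. If $f=B$, or if $f\in V$ and $\|f\|=1$, then

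$$|f_j|\le\delta^{-1/2}e^{\delta'\tau}(1+\delta)^{-j}\qquad\text{and}\qquad \sum_j(1+j)|f_j|\le(2\kappa n)^c .$$

Since $\|\Phi f\|^2\le N\|f\|_1^2$, it follows that every design has $v\gtrsim1$.

## III. Periodic Inputs

### A. Peak Polynomials

Both lower bounds in this paper turn an accurate design into a good equalizer. Let $a(x)=\prod_j(x-a_j)$, so that $|a|=|A|$ on $\mathbb T$. For functions analytic in $|x|<1$, write $F\equiv G$ if $(F-G)/a$ is analytic there.

Put $k_x(z)=1/(1-xz)$. If $a_j$ has multiplicity $\mu$, then $k_x$ and its first $\mu-1$ derivatives in $x$ belong to $V$ at $x=a_j$. Hence, for linear functionals $\ell,\tilde\ell$ that are continuous in the norm $\sum(1+j)|f_j|$,

$$\ell=\tilde\ell\text{ on }V\quad\Longrightarrow\quad \ell(k_x)\equiv\tilde\ell(k_x). \tag{8}$$

*Lemma 3:* Suppose that every closed arc of $\mathbb T$ of angle $2/(\kappa N)$ contains a point $w$ for which some polynomial $F$ satisfies

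$$F\equiv0,\qquad \deg F\le N,\qquad |F(w)|\ge1,\qquad \|F\|_\infty\le H.$$

Then $\lambda_N\le e^2\sqrt{N+1}\,H$.

*Proof:* Let $\{aq_i\}$ be an orthonormal basis of $\{aq:\deg q\le N-n\}$, and put $K(x)=\sum_i|a(x)q_i(x)|^2$. Then $K(x)$ is the maximum of $|F(x)|^2/\|F\|^2$ over this space. In particular, $K\le N+1$ on $\mathbb T$.

Given $x\in\mathbb T$, choose $w=xe^{i\delta}$ with $|\delta|\le1/(\kappa N)$ and $F=aq$ as in the hypothesis. By (6), the polynomial $\tilde F(y)=a(y)q(ye^{i\delta})$ satisfies $|\tilde F(x)|\ge1/e$ and $\|\tilde F\|\le eH$. Thus $K(x)\ge e^{-4}H^{-2}$. By the Fejér–Riesz theorem, $\sum_i|q_i|^2=|q_*|^2$ on $\mathbb T$ for some $q_*$ of degree at most $N-n$. Since $|Aq_*|^2=K$, the lemma follows. ■

### B. The Cost of Periodic Probing

The reduction to gain systems observes at least one whole period, so the period is at most $N$.

*Theorem 1:* Every design whose input has period $m\le N$ satisfies $v\gtrsim\lambda_N^2$, whatever its slots. The unit pulse train of period $N$, observed in one slot, satisfies $v\le\lambda_N^2$.

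*Proof:* Let $\zeta$ range over the $m$th roots of unity. The input is a combination of the sequences $\zeta^{-t}$ with coefficients of modulus at most one, so $|(fu)_t|\le m\max_\zeta|f(\zeta)|$. For $w\in\mathbb T$ and $f\in V$, Lemma 2 and (4) give

$$|f(\bar w)|\lesssim\|f\|\lesssim\sqrt v\,\max_\zeta|f(\zeta)| .$$

We may assume $v<\infty$. By the Hahn–Banach theorem, $f(\bar w)=\sum_\zeta g_\zeta f(\zeta)$ on $V$ for some numbers $g_\zeta$ with $\sum|g_\zeta|\lesssim\sqrt v$. By (8),

$$F(x)=(1-\bar wx)(1-x^m)\Big[\frac1{1-\bar wx}-\sum_\zeta\frac{g_\zeta}{1-\zeta x}\Big]\equiv0 .$$

This is a polynomial of degree at most $m$, with $F(w)=1-w^m$ and $\|F\|_\infty\lesssim\sqrt v$. Every closed arc of angle $2/(\kappa N)$ contains a point with $|1-w^m|\ge1/(2\kappa N)$. Lemma 3, applied to $2\kappa NF$, gives $\lambda_N\lesssim\sqrt v$.

For the second claim, scale the minimizer in (5) so that $1\le|Aq|\le\lambda_N$ on $\mathbb T$. If $f=p/A$, then $\deg(pq)<N$. With $\zeta$ ranging over the $N$th roots of unity, Parseval's identity gives

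$$\|f\|^2\le\|pq\|^2=\frac1N\sum_\zeta|pq(\zeta)|^2\le\frac{\lambda_N^2}{N}\sum_\zeta|f(\zeta)|^2=\lambda_N^2\|\Phi f\|^2 .\quad■$$

## IV. General Inputs

### A. Lower Bound

*Theorem 2:* Every design with $N$ observations in $L$ slots satisfies

$$v\gtrsim\lambda_N^{2/(L+1)} .$$

The implied exponent does not depend on $L$.

*Proof:* Assume $v<\infty$ and fix $w\in\mathbb T$. We construct the polynomial required by Lemma 3 as a determinant of size $L+1$.

*Step 1: Representing functionals by the data.* Let slot $l$ end at time $t_l$, and put

$$U_l(f)=\sum_{j\ge0}f_ju_{t_l-j},\qquad \hat u_l(x)=U_l(k_x)=\sum_{j\ge0}u_{t_l-j}x^j .$$

The entries of $\Phi f$ are $U_l(z^jf)$ for $0\le j<N_l$. Consider the $L+1$ functionals

$$\ell_0(f)=f(\bar w),\qquad \ell_i(f)=U_i\Big(\frac{f-f(\bar w)}{z-\bar w}\Big),\quad1\le i\le L .$$

Each is bounded by $\sum(1+j)|f_j|$, so its norm on $V$ is $\lesssim1$ by Lemma 2. The map $\Phi$ has a left inverse of norm $\sqrt v$. Hence there are polynomials $g_{il}$ of degree less than $N_l$ such that

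$$\ell_i(f)=\sum_{l=1}^LU_l(g_{il}f)\ \ (f\in V),\qquad \sum_l\|g_{il}\|_1\lesssim\sqrt v. \tag{9}$$

*Step 2: Two identities.* Put $\eta(x)=1-\bar wx$ and $C_i(x)=\sum_lU_l(g_{il}k_x)$. Direct calculation gives $\ell_0(k_x)=1/\eta$ and $\ell_i(k_x)=x\hat u_i/\eta$ for $i\ge1$. By (8) and (9),

$$\eta C_0-1\equiv0,\qquad \eta C_i-x\hat u_i\equiv0\quad(i\ge1). \tag{10}$$

For $j\ge0$, the coefficient of $x^j$ in $g_{il}(1/x)\hat u_l(x)$ is $U_l(z^jg_{il})$. Therefore, for $0<|x|<1$,

$$\sum_{l=1}^Lg_{il}(1/x)\hat u_l(x)=C_i(x)+R_i(x), \tag{11}$$

where $R_i$ is a combination of $x^{-1},\dots,x^{-(N-1)}$ with coefficients of modulus $\lesssim\sqrt v$.

*Step 3: The determinant.* Define a matrix $Y(x)$ with indices $0,\dots,L$. Column $0$ consists of the left sides of (10). The other entries are

$$Y_{il}=\eta(x)g_{il}(1/x)-x\delta_{il},\qquad 0\le i\le L,\quad1\le l\le L ,$$

where $\delta_{il}$ is the Kronecker symbol. Let $F(x)=x^{N-L}\det Y(x)$.

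Multiplying column $l\ge1$ by $x^{N_l-1}$ makes it polynomial, and $\sum_l(N_l-1)=N-L$. Thus $F$ is analytic in $|x|<1$, and (10) gives $F\equiv0$.

Now subtract $\hat u_l$ times column $l$ from column $0$, for each $l\ge1$. The determinant is unchanged. By (11), the entries of column $0$ become

$$-\eta R_i-\delta_{i0},\qquad 0\le i\le L.$$

All entries are now Laurent polynomials. As $x\to\infty$, column $0$ is $O(1)$ and the other columns are $O(|x|)$. So $F$ is a Laurent polynomial that is analytic at zero and is $O(|x|^N)$ at infinity. It is therefore a polynomial of degree at most $N$.

Since $\eta(w)=0$, the new matrix at $x=w$ is $\operatorname{diag}(-1,-w,\dots,-w)$. Hence $|F(w)|=1$. On $\mathbb T$, all its entries are bounded by some $H_0\lesssim\sqrt v$ that does not depend on $w$. Lemma 3 gives

$$\lambda_N\le e^2\sqrt{N+1}\,\big((L+1)H_0\big)^{L+1}.$$

Take the $(L+1)$th root and use $L\le N$. ■

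Adapting the design within the updating interval does not avoid this bound.

*Corollary 1:* Let the input and the slots be chosen causally from the interval's observations and an independent random seed. Suppose that $|u_t|\le1$ and that $N$ observations are taken in at most $L$ slots. If a reliable estimator exists, then

$$\Delta^2/\sigma^2\gtrsim c_\alpha\lambda_N^{2/(L+1)},$$

where $c_\alpha>0$ depends only on $\alpha$.

*Proof:* By Theorem 2, every realized design has $v\ge v_0:=(2\kappa N)^{-c}\lambda_N^{2/(L+1)}$. Give $\theta$ the prior $\mathcal N(0,s^2I)$. The design rule contributes no factor depending on $\theta$ to the likelihood. So the posterior is Gaussian with covariance $(s^{-2}I+\sigma^{-2}\Phi'\Phi)^{-1}$, whose top eigenvalue is at least $\varsigma^2=(s^{-2}+\sigma^{-2}/v_0)^{-1}$.

Draw $h$ independently and uniformly from the unit sphere, and let $\epsilon=1/2-\alpha$. With probability at least $1-\epsilon$, the component of $h$ along a top eigenvector has modulus at least $\epsilon/\sqrt n$. On this event, the posterior standard deviation of $h'\theta$ is at least $\epsilon\varsigma/\sqrt n$. Reliability in the directions $\pm h$ gives

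$$2\alpha\ge\Pr\{|h'(\hat\theta-\theta)|>\Delta\}\ge2(1-\epsilon)\,Q\big(\Delta\sqrt n/(\epsilon\varsigma)\big).$$

Since $\alpha/(1-\epsilon)<1/2$, the claim follows on letting $s\to\infty$. ■

### B. Inputs That Attain the Bound

The construction has the following informal explanation. At frequency $w$, the responses in $V$ occupy delays from $0$ to $\gamma(w)$, and the slots see only $N$ of these delays. A chirp input moves each slot along the delay axis by a frequency-dependent amount. We choose the chirps so that the unseen delays form $L+1$ equal gaps.

For given slot lengths, let $v^*$ be the infimum of $v$ over inputs and slot positions.

*Lemma 4:* Let $E=Aq$, where $q$ is real, has degree at most $N-n$, and has no zeros on $\mathbb T$. Let $W$ be a real polynomial with no zeros in $|z|\le1$ and $\deg W\le\min_lN_l$. Then

$$\sqrt{v^*}\le\Omega(W)\,\Omega(E/W^{L+1}).$$

*Proof:* Define

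$$\Theta_l=z^{N_1+\dots+N_{l-1}}\Big(\frac{W(1/z)}{W(z)}\Big)^{l-1},\qquad \mathcal K_l=\{g\Theta_l/W:\deg g<N_l\}.$$

For each $l$, pad the list of reciprocal zeros of $W$ with zeros to length $N_l$. Apply (7) to the concatenation of these $L$ lists. The $l$th block of basis functions spans $\mathcal K_l$. Hence

$$\{P/W^L:\deg P<N\}=\mathcal K_1\oplus\dots\oplus\mathcal K_L \tag{12}$$

is an orthogonal sum.

Put $K=\|E/W^{L+1}\|_\infty$, and let $u^{(l)}$ be the two-sided sequence of Fourier coefficients of

$$X_l=\frac{E}{KW^L}\,\overline{\Big(\frac{\Theta_l}{W}\Big)}\qquad\text{on }\mathbb T. \tag{13}$$

This sequence is real and absolutely summable. It is bounded by one because $|X_l|\le1$.

First let slot $l$ observe the response to $u^{(l)}$ alone, at times $0\le j<N_l$. For $f=p/A$, put $\phi=pq/W^L$. The noise-free outputs are

$$y_{lj}=\langle fX_l,z^j\rangle=K^{-1}\langle\phi,\,z^j\Theta_l/W\rangle .$$

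By (12), $\phi=\sum_lg_l\Theta_l/W$ with $\deg g_l<N_l$ and $\sum_l\|g_l\|^2\le\|W\|_\infty^2\|\phi\|^2$. The Cauchy–Schwarz inequality gives

$$\|\phi\|^2=\sum_l\langle\phi,g_l\Theta_l/W\rangle\le K\|y\|\,\|W\|_\infty\|\phi\| .$$

Since $f=\phi\,W^{-1}(W^{L+1}/E)$, we obtain $\|f\|\le\Omega(W)\Omega(E/W^{L+1})\|y\|$.

Finally, shift each $u^{(l)}$ together with its slot, add the shifted inputs, and let the spacings tend to infinity. The amplitude of the sum is at most $1+o(1)$, and the regression matrix converges to the one just analyzed. Rescaling the input completes the proof. ■

It remains to find a polynomial $W$ that approximates $E^{1/(L+1)}$ in modulus. For a measure $\nu$ on $\mathbb T$, define

$$P_\nu(z)=\int\log|1-z\bar\zeta|\,d\nu(\zeta).$$

For $|b|<1$, the Poisson formula gives

$$\nu\text{ has density }\frac{1-|b|^2}{|1-b\zeta|^2}\quad\Longrightarrow\quad P_\nu(z)=\log|1-bz|\ \ (|z|\le1). \tag{14}$$

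The next lemma is proved in the Appendix.

*Lemma 5:* Let $\nu\ge0$ have a bounded density, and put $\rho=1-1/(\kappa N)$. There is a polynomial $W$ of degree at most $\nu(\mathbb T)$, with no zeros in $|z|\le1$, such that $|W(z)|\asymp e^{P_\nu(\rho z)}$ on $\mathbb T$. It is real if $\nu$ is invariant under conjugation.

*Theorem 3:* If every slot has length $N_l\ge N/(L+1)$, then

$$(2\kappa N)^{-c}\,\lambda_N^{2/(L+1)}\le v^*\le(2\kappa N)^{cL}\,\lambda_N^{2/(L+1)} .$$

The condition holds for one slot, and for slots whose lengths differ by at most one when $N\ge L^2$.

*Proof:* The lower bound is Theorem 2. Let $q$ attain (5), and write

$$E_0=Aq=E_0(0)\prod_{j=1}^N(1-b_jz),\qquad |b_j|<1 .$$

Let $\nu$ be the sum of the measures in (14) for $b_1,\dots,b_N$, divided by $L+1$. Lemma 5 and a rescaling give a real $W$ with $\deg W\le N/(L+1)$ and

$$|W(z)|\asymp|E_0(\rho z)|^{1/(L+1)}\quad\text{on }\mathbb T .$$

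The maximum principle for $E_0$ and $1/E_0$ gives $\Omega(W)\lesssim\lambda_N^{1/(L+1)}$. Put $E(z)=A(z)q(\rho z)$. By (6), $|E(z)|\asymp|E_0(\rho z)|$, so $\Omega(E/W^{L+1})\le(2\kappa N)^{cL}$. Apply Lemma 4. ■

*Remark 1:* The law also governs the Cramér–Rao bound when the poles are unknown. Consider the output-error model $G=p_0/A_0$, with $p_0,A_0$ coprime, $A_0(0)=1$, and $\deg p_0<\deg A_0$. The derivatives of $G$ with respect to its coefficients span $V$ for $A=A_0^2$. So $\sigma^2v$ is the largest Cramér–Rao bound for a unit-norm linear functional of the impulse response, and Theorems 1–3 apply to it.

## V. Optimal Resource Allocation

### A. Size of the Equalization Ratio

For $\beta\ge1$, define

$$\Psi(\beta)=\sup_{b\ge0}\big[\operatorname{arsinh}(\kappa b)-\beta\operatorname{arsinh}b\big].$$

This function is continuous and convex. It decreases strictly from $\Psi(1)=\log\kappa$ to $\Psi(\kappa)=0$ and vanishes thereafter. For $1<\beta<\kappa$, the supremum is attained at $b^2=(1-\beta^2/\kappa^2)/(\beta^2-1)$.

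*Theorem 4:*

1) If $N\ge\tau$, then $\lambda_N\lesssim1$. If $n\le N\le(1-\epsilon)\tau$ with $0<\epsilon<1$, then $\log\lambda_N\ge\epsilon^2(1-r)\tau/8$.
2) For all poles in $|a|\le r$, we have $\lambda_N\lesssim e^{n\Psi(N/n)}$. For the Laguerre model, $\lambda_N\ge e^{n\Psi(N/n)}$.

The proof is in the Appendix.

### B. Minimum Data Size

Let $N_L^*$ be the least $N$ for which some design with at most $L$ slots admits a reliable estimator. Let $N^*_{\rm per}$ be the least such $N$ for inputs of period at most $N$, with any number of slots. For $\mu>0$, put

$$\beta(\mu)=\min\{\beta\ge1:\Psi(\beta)\le\mu\}.$$

*Theorem 5:* Fix $r$, $L$, and $\alpha$, and let $n\to\infty$. The poles, $\Delta$, and $\sigma$ may depend on $n$.

1) For the Laguerre model, if $n^{-1}\log(\Delta/\sigma)\to\mu\in(0,\infty)$, then
$$N^*_{\rm per}/n\to\beta(\mu),\qquad N_L^*/n\to\beta\big((L+1)\mu\big).$$
2) For arbitrary poles in $|a|\le r$, if $\limsup n^{-1}\log(\Delta/\sigma)\le0$, then
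$$N^*_{\rm per}\sim N_L^*\sim\max\{\tau,N_0\}.$$

*Proof:* 1) Here $1/N_0=e^{2\mu n+o(n)}$. Let $n\le N=O(n)$. By Theorems 1–4, the infimum of $\log v$ is $2n\Psi(N/n)+O(\log n)$ in the periodic class, and $2n\Psi(N/n)/(L+1)+O(\log n)$ in the general class. Apply Lemma 1 and the strict monotonicity of $\Psi$ on $[1,\kappa]$.

2) Fix $\epsilon\in(0,1)$. If $N\le(1-\epsilon)\tau$, then Theorems 1, 2, and 4 show that $v$ is exponentially large in $n$ in both classes. Hence $N_0v>1$ for large $n$.

Next, $f=1-B(0)B$ belongs to $V$, and $|B(0)|\le r^n$. By Lemma 2, both $\|f\|$ and $\|f\|_1$ tend to one. Since $\|\Phi f\|^2\le N\|f\|_1^2$, every design has $v\ge(1-o(1))/N$. Reliability thus requires $N\ge(1-o(1))N_0$.

For the upper bound, choose a prime $N$ between $1+\epsilon$ and $1+2\epsilon$ times $\max\{\tau,N_0\}$. Such a prime exists for large $n$. Use one slot and the input

$$u_t=\frac{\chi(t)+N^{-1/2}}{1+N^{-1/2}},$$

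where $\chi$ is the Legendre symbol modulo $N$. By the Gauss sum formula, the discrete Fourier transform of one period has constant modulus $\sqrt N/(1+N^{-1/2})$. Therefore

$$\|\Phi f\|^2=\frac{N}{(1+N^{-1/2})^2}\sum_{j=0}^{N-1}\Big|\sum_{i\ge0}f_{j+iN}\Big|^2 .$$

In Lemma 2, fix $\delta$ so small that $\delta'<(1+\epsilon)\log(1+\delta)$. Then $\sum_{j\ge N}|f_j|=o(1)\|f\|$ uniformly on $V$. Hence $v\le(1+o(1))/N\le1/N_0$ for large $n$. Let $\epsilon\downarrow0$. ■

In the regime of part 1), general inputs with $L$ slots are worth the same as multiplying the signal-to-noise ratio in decibels by $L+1$. In the regime of part 2), they save nothing to first order, provided that the period is chosen correctly.

### C. Examples

*Example 1:* Let $A=(1-0.8z)^{12}$ and $N=12$, so that $\kappa=9$. An input of period less than 12 gives $v=\infty$. For period 12, take

$$f(z)=\frac{1-z^{12}}{(1+z)A(z)}\in V .$$

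This function vanishes at every twelfth root of unity except $-1$, where $|f|=12/1.8^{12}$. Hence $\|\Phi f\|^2\le12^3/1.8^{24}$. The inequality $\|f\|^2\ge(1-x^2)|f(x)|^2$ at $x=0.97$ now gives $v>4\times10^{15}$.

For $L=1,2,3$ equal slots, apply Lemma 4 with $E=A$ and $W=(1-0.8z)^{12/(L+1)}$. Then $E/W^{L+1}=1$, so $v^*\le9^{24/(L+1)}$.

| Design with 12 observations | Variance factor |
|---|---|
| Any input of period at most 12 | $>4\times10^{15}$ |
| Input (13), one slot | $<3\times10^{11}$ |
| Input (13), two well-separated slots | $<5\times10^{7}$ |
| Input (13), three well-separated slots | $<6\times10^{5}$ |

For one slot, the input is the coefficient sequence of the all-pass function $\big((1-0.8z)/(1-0.8/z)\big)^6$.

*Example 2:* In part 1) of Theorem 5, take $\mu=(\log\kappa)/(L+1)$. Then $N_L^*\sim n$, which is the number of parameters. Choosing $b=1/\beta$ in the definition of $\Psi$ gives $\Psi(\beta)\ge\log(2\kappa/\beta)-1$. Therefore

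$$\lim_{n\to\infty}\frac{N^*_{\rm per}}{N_L^*}\ge\frac2e\,\kappa^{L/(L+1)} .$$

This saving is unbounded as $r\to1$, even with one slot.

## VI. Conclusion

For systems with known stable poles, the periodic reduction to gain systems costs $\lambda_N^2$ in variance, up to polynomial factors. General inputs with a fixed number $L$ of balanced and freely placed slots lower this to $\lambda_N^{2/(L+1)}$. No choice of input, slot placement, or feedback improves the exponent.

Several questions remain. We have not optimized the polynomial factors. The construction for $L\ge2$ needs well-separated slots, and the optimum for unbalanced slots or a short updating interval is not determined. Our reliability requirement covers all directions, and a single direction known in advance may be much cheaper. For unknown poles, the law is proved only for the Cramér–Rao bound.

## Appendix

*Proof of Lemma 2:* The identity

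$$\Big|\frac{z-\bar a}{1-az}\Big|^2=1+\frac{(|z|^2-1)(1-|a|^2)}{|1-az|^2} \tag{A.1}$$

and telescoping give $(|z|^2-1)\sum_k|\varphi_k(z)|^2=|B(z)|^2-1$.

Let $z=(1+\delta)w$ with $w\in\mathbb T$. Then $|1-a_jz|\ge(1-\frac\delta{1-r})|1-a_jw|$, so (A.1) yields $|B(z)|\le e^{\delta'\tau}$. For a unit vector $f\in V$, the Cauchy–Schwarz inequality gives $|f(z)|\le\delta^{-1/2}e^{\delta'\tau}$. Cauchy's estimate proves the first claim. For the second, take $\delta=1/(2\kappa n)$. Then $\delta'\tau\le5/2$ and $\sum_j(1+j)(1+\delta)^{-j}=(1+2\kappa n)^2$. ■

*Proof of Lemma 5:* Traverse each half of $\mathbb T$ from $1$ to $-1$. Place a node $\zeta_i$ whenever the mass accumulated on that half first reaches a positive integer. Put

$$W(z)=\prod_i(1-\rho z\bar\zeta_i).$$

The claims about degree, zeros, and real coefficients are immediate. On each half, the counting function of the nodes differs from the accumulated mass by less than one. For $z\in\mathbb T$, the function $\zeta\mapsto\log|1-\rho z\bar\zeta|$ has modulus at most $\log(2\kappa N)$ and total variation at most $2\log(2\kappa N)$. Integration by parts gives

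$$\big|\log|W(z)|-P_\nu(\rho z)\big|\le6\log(2\kappa N).\quad■$$

*Proof of Theorem 4:* Let $\nu\ge0$ have a bounded density and mass $N-n$. Lemma 5, (6), and the maximum principle for $\log|A|+P_\nu$ give

$$\lambda_N\lesssim\Omega(Ae^{P_\nu}). \tag{A.2}$$

*Part 1).* If $N\ge\tau$, let $\nu$ have density $N-\gamma$. By (14), $P_\nu=-\log|A|$, so (A.2) gives $\lambda_N\lesssim1$.

Now let $N\le(1-\epsilon)\tau$. Write the optimal $E=Aq$ as $E(0)\prod_{j=1}^N(1-b_jz)$, with $|b_j|<1$ and $b_j=a_j$ for $j\le n$. Take $z=\rho_1w$, where $\gamma(w)=\tau$ and $\rho_1=1-\epsilon(1-r)/4$. Then

$$N-2\operatorname{Re}\frac{zE'(z)}{E(z)}=\sum_{j=1}^N\frac{1-|b_jz|^2}{|1-b_jz|^2}\ge\frac{\tau}{(1+\epsilon/4)^2}\ge\Big(1-\frac\epsilon2\Big)\tau .$$

Hence $|zE'/E|\ge\epsilon\tau/4$. On the other hand, $\log|E|$ lies within $\frac12\log\lambda_N$ of a constant on $\mathbb T$. Differentiating the Schwarz integral formula for $\log E$ gives

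$$\Big|\frac{zE'(z)}{E(z)}\Big|\le\frac{\rho_1\log\lambda_N}{1-\rho_1^2}\le\frac{\log\lambda_N}{2(1-\rho_1)} .$$

Combining the two bounds proves the claim.

*Part 2), lower bound.* Use the variable $s$ defined by $z=(1+is)/(1-is)$. Scale the optimal real $E=Aq$ so that $\|E\|_\infty=1$. The rational function $T(s)=E(z)E(1/z)$ lies in $(0,1]$ on the extended real line. Its only possible poles are $\pm i$, each of order at most $N$. In the Laguerre case, it has zeros of order at least $n$ at $\pm i/\kappa$.

For $b>0$, the map $s=2b\xi/(1+\xi^2)$ sends the unit disk conformally onto

$$\mathcal D=\mathbb C\setminus\{s\in\mathbb R:|s|\ge b\}.$$

For $y>0$, the preimages of $\pm iy$ have modulus $e^{-\operatorname{arsinh}(b/y)}$. Jensen's formula in $\xi$ gives

$$2\log|E(1)|=\log T(0)\le2N\operatorname{arsinh}b-2n\operatorname{arsinh}(\kappa b).$$

Since $\lambda_N\ge1/|E(1)|$, optimizing over $b$ proves the bound.

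*Part 2), upper bound.* Put $\beta=N/n$. By (A.2), it suffices to find for each pole a measure $\nu_j\ge0$ with bounded density and mass $\beta-1$ such that $\log|1-a_jz|+P_{\nu_j}(z)$ has oscillation at most $\Psi(\beta)$ on $\mathbb T$. By rotation, and because $\Psi$ increases with $\kappa$, it is enough to treat $a_j=r$.

For $\beta=1$, take the zero measure. For $\beta\ge\kappa$, take the density $\beta-(1-r^2)/|1-r\zeta|^2$ and use (14).

For $1<\beta<\kappa$, choose $b>0$ such that $\sqrt{b^2+1}=\beta p$, where $p=\sqrt{b^2+\kappa^{-2}}$. On $\mathcal D$, with the principal square root, define

$$D(s)=\frac{s\sqrt{b^2-s^2}}{p}\Big(\frac1{s^2+\kappa^{-2}}-\frac1{s^2+1}\Big),\qquad J(s)=D(s)-\frac{s}{s^2+\kappa^{-2}}+\frac{\beta s}{s^2+1}.$$

The poles at $\pm i$ and $\pm i/\kappa$ cancel in $J$. So $J$ is analytic in $\mathcal D$, and $J(s)=(\beta-1)/s+O(|s|^{-2})$ at infinity. On the upper side of both slits, $\operatorname{Im}J=-|D|$. Cauchy's formula therefore gives

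$$J(s)=\int\frac{d\nu(y)}{s-y},\qquad d\nu(y)=\frac{|D(y)|}{\pi}\,1_{\{|y|\ge b\}}\,dy ,$$

and $\nu$ has mass $\beta-1$. Its image on $\mathbb T$, also denoted $\nu$, has a bounded density because $D(y)=O(y^{-2})$.

For real $s$, the function $\log|1-rz|+P_\nu(z)$ equals a constant plus

$$\tfrac12\log(s^2+\kappa^{-2})-\tfrac\beta2\log(s^2+1)+\int\log|s-y|\,d\nu(y).$$

This function is even, and its derivative is $\operatorname{Re}D(s)$. It is thus increasing on $[0,b]$ and constant on $[b,\infty)$. Its oscillation is

$$\int_0^bD(s)\,ds=\operatorname{arsinh}(\kappa b)-\beta\operatorname{arsinh}b\le\Psi(\beta),$$

where we used

$$\int_0^b\frac{s\sqrt{b^2-s^2}}{s^2+y^2}\,ds=\sqrt{b^2+y^2}\,\operatorname{arsinh}(b/y)-b .\quad■$$
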